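# LOCALLY HIDDEN $Z$-MATRICES AND THE GENERALIZED LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a vertical block matrix with $k$ blocks. Suppose that every submatrix with at most $r$ rows from each block is hidden $Z$ with respect to a $K$-matrix. For $2\le r\le k$ and rational $M$ of size $L$, we prove that there is a list of $L^{O(k/r)}$ cost vectors such that every feasible generalized linear complementarity problem with matrix $M$ is solved by a linear program with one of these costs. The list is shown to exist but is not computed efficiently. As many as $e^{\Omega(k/r)}$ cost vectors can be necessary. For $k\ge3$, one vector suffices if $r=k-1$, but not always if $r=k-2$. For $r=1$ the problem is NP-complete. For nonnegative bipartite matrices, the case $r=1$ is as hard as discounted turn-based stochastic games, while the case $r=2$ is solvable in polynomial time.

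**Key words.** generalized linear complementarity problem, vertical block hidden $Z$-matrices, representative submatrices, linear programming, Helly-type theorems

**AMS subject classifications.** 90C33, 52A35

**1. Introduction.** Let $M\in R^{m\times k}$ and $q\in R^m$ be partitioned by rows into blocks $M^1,\dots,M^k$ and $q^1,\dots,q^k$ of heights $m_1,\dots,m_k$. The generalized, or vertical, linear complementarity problem of Cottle and Dantzig [4], written VLCP$(q,M)$, asks for $z\in R^k$ with

$$z\ge0,\qquad q+Mz\ge0, \tag{1.1}$$

$$z_i\prod_{s=1}^{m_i}(q^i+M^iz)_s=0,\qquad i=1,\dots,k. \tag{1.2}$$

When every block has one row, this is the ordinary linear complementarity problem [5].

Mangasarian [10] found a class of square matrices, now called hidden $Z$-matrices, for which (1.2) can be enforced by minimizing one linear function, independent of $q$, over (1.1). See [6], [12], [13] for their theory. Mohan and Neogy [11] asked which vertical block matrices allow such a treatment, and introduced the vertical block hidden $Z$-matrices for this purpose. Klaus [9] related those that are also $P$-matrices to linear programs over products of simplices and to Markov decision processes. Arbitrary vertical block $P$-matrices give a problem equivalent to the square $P$-matrix problem [2], which includes simple stochastic games [8].

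The classes $P$, $P_0$ and $Z$ are extended to vertical block matrices through representative submatrices, which take one row from each block. Mohan and Neogy point out that their class is an exception. The matrix which exposes the $Z$ sign pattern must be the same for all rows. We ask what can be concluded if it is known to exist only for a few representative submatrices at a time.

Let $\mathcal H$ be the class of $M$ for which $MX$ is a vertical block $Z$-matrix for some $K$-matrix $X$. Among vertical block $P$-matrices this is exactly the hidden $K$ class of [11]. Let $\mathcal H_r$ consist of the matrices all of whose submatrices with at most $r$ rows per block lie in $\mathcal H$. Let $\nu(M)$ be the least number of cost vectors needed to solve all feasible problems VLCP$(q,M)$ as linear programs over (1.1).

Our main result determines how large $\nu$ can be on $\mathcal H_r$, up to a logarithmic factor in the exponent. If $2\le r\le k$ and $M\in\mathcal H_r$ is rational of size $L$, then

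$$\nu(M)\le L^{O(k/r)},$$

and there are $P$-matrices in $\mathcal H_r$, of size polynomial in $k$, with $\nu(M)\ge e^{\Omega(k/r)}$. In particular, polynomially many linear programs suffice when $r$ is a fixed fraction of $k$. The proof does not find the cost vectors efficiently.

We also examine the two ends of the range of $r$. For $k\ge3$ we have $\mathcal H_{k-1}=\mathcal H\ne\mathcal H_{k-2}$. On $\mathcal H_2$ every feasible problem has a solution, whereas on $\mathcal H_1$ solvability is NP-complete. For a class of bipartite matrices, passing from $\mathcal H_1$ to $\mathcal H_2$ turns a problem containing discounted turn-based stochastic games into one with a polynomial time algorithm.

Section 2 fixes notation and introduces admissible bases. Section 3 treats solvability and the case of a single linear program. Section 4 proves the bounds on $\nu$, and section 5 contains the complexity results.

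**2. Definitions and notation.** We write $x^t$ for a transpose, $e_i$ for the $i$th unit vector and $e$ for the vector of ones. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum. For a nonnegative vector $\delta$, $|\delta|$ is the sum of its entries. Size means binary encoding length, and we use the standard size estimates for linear equations and inequalities [14].

A square matrix is a $Z$-matrix if its off-diagonal entries are nonpositive, a $P$-matrix if its principal minors are positive, and a $K$-matrix if it is both. For a $Z$-matrix $W$, each of the following is equivalent to $W\in K$ [7]:

- $Wv>0$ for some $v>0$;
- $p^tW>0$ for some $p>0$;
- $W^{-1}$ exists and is nonnegative;
- the leading principal minors of $W$ are positive.

An irreducible $K$-matrix has a positive inverse. We put $C(X)=\{p:p^tX>0\}$. For $X\in K$, this is a nonempty convex set of positive vectors.

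A vertical block matrix is called $Z$ or $P$ if all its representative submatrices are. If $M$ is a vertical block $P$-matrix, then $My>0$ for some $y>0$ [4, Theorem 6].

DEFINITION 2.1. *A* multiplier *of $M$ is a $K$-matrix $X$ such that $MX$ is a vertical block $Z$-matrix. The class $\mathcal H$ consists of the matrices having a multiplier. An* $r$-section *of $M$ is obtained by keeping at least one and at most $r$ rows of each block. We write $M\in\mathcal H_r$ if every $r$-section of $M$ is in $\mathcal H$.*

*Remark* 2.1. Clearly $\mathcal H_1\supseteq\mathcal H_2\supseteq\dots\supseteq\mathcal H$. Every member of $\mathcal H$ is vertical block hidden $Z$ in the sense of [11], where $X$ need not be a $K$-matrix. The class $\mathcal H$ contains all vertical block $Z$-matrices and, by [11, Theorem 4.1(c)], all vertical block hidden $K$-matrices. By [11, Lemma 2.1], every vertical block hidden $Z$-matrix has a principal pivot transform in $\mathcal H$.

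DEFINITION 2.2. *A vector $p$* solves *VLCP$(q,M)$ if $p^tz$ attains its minimum over (1.1) and every minimizer satisfies (1.2). The number $\nu(M)$ is the least cardinality of a set containing such a vector for each $q$ for which (1.1) is feasible. It is infinite if there is no such set.*

By [11, Theorem 3.1 and Remark 3.1], $\nu(M)=1$ for every vertical block hidden $Z$-matrix.

Let $A^i$ be the indexed family consisting of the rows of $M^i$ and the *unit row* $e_i^t$. Write $q_a$ for the constant attached to a row $a$, with $q_a=0$ for unit rows. Then VLCP$(q,M)$ reads

$$\min_{a\in A^i}(az+q_a)=0,\qquad i=1,\dots,k. \tag{2.1}$$

A *basis* is a square matrix $G$ whose $i$th row is chosen from $A^i$. Its vector of constants is $q_G$. Any $n$ bases are bases of a common $n$-section. If $X$ is a multiplier of a section, then $GX\in Z$ for every basis $G$ of that section.

The *basic point* of a nonsingular basis is $z^G=-G^{-1}q_G$. We say that $p$ is *interior* to $G$ if $p^tG^{-1}>0$. The identity

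$$p^t(z-z^G)=p^tG^{-1}(Gz+q_G) \tag{2.2}$$

shows that if $z^G$ is feasible and $p$ is interior to $G$, then $z^G$ is the unique minimizer. Hence $p$ solves VLCP$(q,M)$.

DEFINITION 2.3. *A basis $G$ is* admissible *if $GX\in K$ for some $X\in K$.*

The next lemma allows us to pass between sections with different multipliers.

LEMMA 2.1. *Let $X\in K$ and $GX\in Z$. If $G$ is admissible or is a $P$-matrix, then $GX\in K$ and every $p\in C(X)$ is interior to $G$.*

*Proof.* If $G\in P$, choose $y>0$ with $Gy>0$. Then $v=X^{-1}y>0$ and $GXv>0$, so $GX\in K$.

Suppose instead that $GX'\in K$ with $X'\in K$. Scale the columns of $X$ and $X'$ by positive factors so that $Xe>0$ and $X'e>0$. Then $X_\tau=(1-\tau)X'+\tau X$ is a $K$-matrix for $0\le\tau\le1$, and $GX_\tau$ is a nonsingular $Z$-matrix. Among nonsingular $Z$-matrices the class $K$ is open, by positivity of the principal minors, and closed, by nonnegativity of the inverse. Therefore $GX_1=GX\in K$.

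In both cases $p^tG^{-1}=p^tX(GX)^{-1}>0$ for $p\in C(X)$. □

Our examples use the following standard construction; compare [10], [13].

LEMMA 2.2. *Suppose that each row $a$ of each block $M^i$ has the form $e_i^t+\delta_a$, where $\delta_a\ge0$ has $i$th entry zero.*

(a) *If $I-U\in K$ and $U_{i\cdot}\ge\delta_a$ for every $i$ and every row $a$ of $M^i$, then $I-U$ is a multiplier of $M$.*

(b) *If all $|\delta_a|<1$, then every basis is a $P$-matrix and VLCP$(q,M)$ has exactly one solution for each $q$.*

*Proof.* Part (a) follows from $a(I-U)=e_i^t-(U_{i\cdot}-\delta_a)-\delta_aU$. In (b), the bases are strictly diagonally dominant with positive diagonal. Moreover, (2.1) is equivalent to

$$z_i=\max\Big\{0,\ \max_{a\text{ in }M^i}(-q_a-\delta_az)\Big\},\qquad i=1,\dots,k, \tag{2.3}$$

whose right side is a contraction in the maximum norm. □

**3. Solvability and solution by a single linear program.** A pivot involves only one basis and one further row. It can therefore be studied inside a 2-section.

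LEMMA 3.1. *Let $M\in\mathcal H_2$, let $G$ be admissible, let $a\in A^i$, and put $\lambda=aG^{-1}$. If $\lambda_i>0$, then replacing the $i$th row of $G$ by $a$ gives an admissible basis. If $\lambda_i\le0$, then $\lambda\le0$.*

*Proof.* Take a multiplier $X$ of a 2-section containing $G$ and $a$. By Lemma 2.1, $W=GX\in K$. Let $\alpha=\{1,\dots,k\}\setminus\{i\}$ and let $G'$ be the new basis.

The $Z$-matrix $G'X$ has the principal submatrix $W_{\alpha\alpha}\in K$ and determinant $\lambda_i\det W$. If $\lambda_i>0$, it is a $K$-matrix by the criterion on leading minors, with index $i$ placed last.

Since $aX=\lambda W$, we also have $\lambda_\alpha W_{\alpha\alpha}+\lambda_iW_{i\alpha}\le0$. If $\lambda_i\le0$, this gives $\lambda_\alpha W_{\alpha\alpha}\le0$, and hence $\lambda_\alpha\le0$. □

In the next theorem the unit rows may also carry arbitrary constants, so that $q\in R^{m+k}$. A section is *feasible* if the inequalities $az+q_a\ge0$ for its rows and for the unit rows have a common solution.

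THEOREM 3.1. *Let $M\in\mathcal H_2$. If every 2-section is feasible, then the basic point of some admissible basis solves (2.1). In particular, VLCP$(q,M)$ has a solution whenever (1.1) is feasible.*

*Proof.* We use the usual parametric pivoting argument. Let $\mathcal Q\subseteq R^{m+k}$ be the set of $q$ for which all 2-sections are feasible. It is convex and contains the nonnegative orthant. For an admissible $G$ and a row $a$ outside $G$, the slack of $a$ at $z^G$ is

$$s_a^G(q)=q_a-aG^{-1}q_G.$$

For fixed $G$ these linear functions of $q$ are independent. Let $\mathcal Q_G\subseteq\mathcal Q$ be the closed cone on which they are all nonnegative. Let $\mathcal U$ be the union of these finitely many cones. We must show that $\mathcal U=\mathcal Q$.

Otherwise $\mathcal Q\setminus\mathcal U$ contains an open ball. The basis $I$ is admissible. Join an interior point of $\mathcal Q_I$ to a point of the ball by a segment which misses all the subspaces $\{s_a^G=s_b^G=0\}$, $a\ne b$. This is possible because they have codimension two. Let $q^*$ be the last point of the segment in $\mathcal U$, say $q^*\in\mathcal Q_G$. Exactly one slack $s_a^G$ vanishes at $q^*$, and it is negative beyond $q^*$. Let $a\in A^i$ and $\lambda=aG^{-1}$. For every $z$,

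$$az+q_a=\lambda(Gz+q_G)+s_a^G(q). \tag{3.1}$$

If $\lambda_i\le0$, then $\lambda\le0$ by Lemma 3.1. Beyond $q^*$, (3.1) shows that a 2-section containing $G$ and $a$ is infeasible. This is impossible, since the segment lies in $\mathcal Q$.

So $\lambda_i>0$, and exchanging $a$ into $G$ gives an admissible basis $G'$. By (3.1), the departing row has slack $-s_a^G(q)/\lambda_i$ at $z^{G'}$, which is positive beyond $q^*$. The other nonbasic slacks are positive at $q^*$, where $z^{G'}=z^G$. Thus the segment continues in $\mathcal Q_{G'}$, contrary to the choice of $q^*$. □

We next construct a multiplier $X$ whose cone $C(X)$ is as large as possible. For square hidden $K$-matrices, the corresponding simplicial cone was studied by Morris and Lawrence [12].

LEMMA 3.2. *Let $M\in\mathcal H_2$. There are admissible bases $G_1,\dots,G_k$, where $G_j$ uses the unit row in block $j$, such that*

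$$X_M=[\,G_1^{-1}e_1,\dots,G_k^{-1}e_k\,]$$

*is a $Z$-matrix and $MX_M$ is a vertical block $Z$-matrix. If $X\in K$ and $G_jX\in Z$ for all $j$, then $X_M$ is a multiplier of $M$ and $C(X)\subseteq C(X_M)$.*

*Proof.* Fix $j$ and replace $M^j$ by the single row $e_j^t$. The new matrix is still in $\mathcal H_2$. Give the rows of its family $A^j$ the constant 1, and all other rows the constant 0. A 2-section with multiplier $X'$ has the feasible point $-X'e_j/X'_{jj}$. Theorem 3.1 therefore supplies an admissible basis $G_j$, with $j$th row $e_j^t$, whose basic point $-G_j^{-1}e_j$ is feasible. This means that

$$aG_j^{-1}e_j\le0\qquad\text{for all }a\in A^i,\ i\ne j,$$

which proves the first assertion.

For the second, take $p\in C(X)$. By Lemma 2.1, $p$ is interior to every $G_j$, so $p^tX_M>0$. Since $p>0$, it follows that $X_M\in K$. □

THEOREM 3.2. *If $M$ has $k$ blocks and $M\in\mathcal H_r$ with $r\ge\max(2,k-1)$, then $M\in\mathcal H$. In particular, $M$ is vertical block hidden $Z$ and $\nu(M)=1$.*

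*Proof.* The bases in Lemma 3.2 together use at most $k-1$ rows of $M^i$, because $G_i$ uses the unit row. Apply the second assertion of that lemma to a multiplier of an $r$-section containing them. □

*Example* 3.1. Let $k\ge2$ and $r\ge1$. Define $M(k,r)$ by giving block $i$ the rows

$$e_i^t+\frac{1}{r+1}\,e_j^t,\qquad j\ne i.$$

This is a vertical block $P$-matrix. For an $r$-section, let $U_{i\cdot}$ be the componentwise maximum of the retained vectors $\delta_a$ in block $i$. The row sums of $U$ are at most $r/(r+1)$. Lemma 2.2(a) therefore gives $M(k,r)\in\mathcal H_r$.

Given a basis $G$, put $z_i=0$ if $G$ uses the unit row in block $i$, and $z_i=1$ otherwise. Choose $q\in R^m$ so that the rows of $G$ have zero slack at $z$ and all other rows have positive slack. Then $z$ is the unique solution, and every column of $G^{-1}$ is a feasible direction at $z$. Only vectors interior to $G$ solve this problem. Hence *a set of cost vectors solving all problems with matrix $M(k,r)$ contains a vector interior to each basis.*

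Now let $k\ge3$ and $r=k-2$. For each $j$, take the basis with the unit row in block $j$ and the row $e_i^t+e_j^t/(k-1)$ in every other block $i$. A vector interior to all these bases would satisfy

$$p_j>\frac1{k-1}\sum_{i\ne j}p_i,\qquad j=1,\dots,k.$$

Summing over $j$ gives a contradiction. Thus $\nu(M(k,k-2))>1$, and this matrix is not vertical block hidden $Z$. The number $k-1$ in Theorem 3.2 cannot be lowered.

**4. The number of linear programs.** When $r<k-1$, any $r$ admissible bases have a common interior vector, but the whole family need not. For arbitrary convex sets such an intersection property gives no bound on the number of points needed to meet them all, as hyperplanes in general position show. We need two lemmas special to $K$-matrices.

The first lemma shows that the cone $C(X)$ can be thin only by nearly fixing some ratios $p_i/p_j$.

LEMMA 4.1. *Let $X$ be a $K$-matrix of order $k$ with $X^{-1}>0$. There are $\bar p\in C(X)$ and numbers $F_{ij}\ge0$ with the following properties, where $x_i=p_i/\bar p_i$.*

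(a) *A vector $p$ lies in $C(X)$ if and only if $x_i+\sum_jF_{ij}(x_i-x_j)>0$ for all $i$.*

(b) *If $p\in C(X)$, then $F_{ij}|x_i-x_j|\le2k\max(x_i,x_j)$ for all $i,j$.*

(c) *If the entries of $X$ are at most $\exp\Lambda$ in absolute value and those of $X^{-1}$ lie between $\exp(-\Lambda)$ and $\exp\Lambda$, then $|\log(p_i/p_j)|\le2\Lambda$ on $C(X)$, and $F_{ij}\le k\exp(4\Lambda)$.*

*Proof.* Put $B=X^t$. Sinkhorn's theorem [16] states that a positive square matrix can be made doubly stochastic by positive row and column scalings. Thus there are $\bar p,y>0$ such that $\operatorname{diag}(\bar p)^{-1}B^{-1}\operatorname{diag}(y)^{-1}$ is doubly stochastic. Its inverse

$$D=\operatorname{diag}(y)\,B\,\operatorname{diag}(\bar p)$$

is a $Z$-matrix with $De=e$ and $e^tD=e^t$. Set $F_{ij}=-D_{ij}$ for $i\ne j$ and $F_{ii}=0$. Then

$$(Dx)_i=x_i+\sum_jF_{ij}(x_i-x_j),\qquad \sum_jF_{ij}=\sum_jF_{ji}. \tag{4.1}$$

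Since $p\in C(X)$ means $Dx>0$, this proves (a) and shows that $\bar p\in C(X)$.

For (b), assume $x_i\ne x_j$. Put $\mu=\max(x_i,x_j)$ and $u=x\wedge\mu e$. The $Z$ sign pattern, together with $Dx>0$ and $De>0$, gives $Du\ge0$. Therefore

$$\sum_l\Big|\sum_hF_{lh}(u_l-u_h)\Big|\le e^tDu+e^tu=2e^tu\le2k\mu.$$

Let $\theta=(x_i+x_j)/2$ and $\sigma_l=\operatorname{sign}(u_l-\theta)$. By the second identity in (4.1),

$$2k\mu\ \ge\ \sum_{l,h}F_{lh}\,\sigma_l(u_l-u_h)=\sum_{l,h}F_{lh}\big(|u_h-\theta|-\sigma_l(u_h-\theta)\big).$$

Every term of the last sum is nonnegative. The term with $(l,h)=(i,j)$ equals $F_{ij}|x_i-x_j|$. This proves (b).

For (c), each $p\in C(X)$ is a positive combination of the columns of $B^{-1}$, which bounds its ratios as stated. The column sums of the doubly stochastic matrix give $y_i=\sum_l(B^{-1})_{li}/\bar p_l$. Hence $y_i\bar p_j\le k\exp(3\Lambda)$, and the bound on $F_{ij}$ follows. □

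LEMMA 4.2. *Let $\mathcal X$ be a finite family of $K$-matrices of order $k\ge2$ satisfying the hypotheses of Lemma 4.1(c) with a common $\Lambda\ge1$. Suppose that any two of the cones $C(X)$, $X\in\mathcal X$, intersect. Then some set $\mathcal N$ of $(k\Lambda)^{O(k)}$ vectors meets all of them. The implied constant is absolute.*

*Proof.* Fix $i<j$. The values of $\log(p_i/p_j)$ on each cone form an interval. These intervals intersect pairwise, so they have a common point $c_{ij}$.

Let $\mathcal N$ consist of the positive vectors $p$ with $p_1=1$ for which there is a spanning tree of $\{1,\dots,k\}$ with the following property. On each edge $i<j$ of the tree,

$$\log(p_i/p_j)=c_{ij}+n_{ij}2^{-s_{ij}} \tag{4.2}$$

for integers satisfying

$$|n_{ij}|\le128k^3\Lambda+1,\qquad 0\le s_{ij}\le\log_2\big(8k^3\exp(4\Lambda)\big).$$

The tree and these integers determine $p$. There are $k^{k-2}$ trees, so $|\mathcal N|\le(k\Lambda)^{O(k)}$.

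Fix $X\in\mathcal X$, take $\bar p$ and $F$ from Lemma 4.1, and put $w_{ij}=\max(1,F_{ij},F_{ji})$. We claim that

$$|\log(\bar p_i/\bar p_j)-c_{ij}|\le16k\Lambda/w_{ij}. \tag{4.3}$$

Both numbers on the left are values of $\log(p_i/p_j)$ on $C(X)$. If $w_{ij}<4k$, then (4.3) follows from Lemma 4.1(c). If $w_{ij}\ge4k$, Lemma 4.1(b) gives

$$|\log(x_i/x_j)|\le-\log(1-2k/w_{ij})\le4k/w_{ij}$$

throughout $C(X)$, and (4.3) follows again.

Choose a spanning tree of maximum weight for $w$. On each of its edges choose $s_{ij}$ with

$$\frac1{8k^2w_{ij}}<2^{-s_{ij}}\le\frac1{4k^2w_{ij}}.$$

Then choose $n_{ij}$ so that the right side of (4.2) is within $2^{-s_{ij}}$ of $\log(\bar p_i/\bar p_j)$. By (4.3) and Lemma 4.1(c), these integers lie in the permitted ranges. They define a vector $p\in\mathcal N$. Put $x_i=p_i/\bar p_i$.

For any $i\ne j$, each edge of the tree path from $i$ to $j$ has weight at least $w_{ij}$. Adding the rounding errors along this path gives $|\log(x_j/x_i)|\le1/(4kw_{ij})$. Hence $x_j/x_i-1\le1/(2kw_{ij})$, and

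$$x_i+\sum_jF_{ij}(x_i-x_j)\ \ge\ x_i\Big(1-\sum_{j\ne i}\frac{F_{ij}}{2kw_{ij}}\Big)\ \ge\ \frac{x_i}2>0.$$

By Lemma 4.1(a), $p\in C(X)$. □

THEOREM 4.1. *There is an absolute constant $c$ with the following property. If $M\in\mathcal H_r$ is rational of size $L$ and $2\le r\le k$, then*

$$\nu(M)\le L^{ck/r}.$$

*The cost vectors can be chosen rational, each of size polynomial in $L$.*

*Proof.* Put $n=\lfloor r/2\rfloor$. Every $r$-section $S$ belongs to $\mathcal H$, so Lemma 3.2 provides it with a multiplier $X_S$. The entries of $X_S$ are entries of inverses of bases, so $X_S$ has size polynomial in $L$.

If $S$ and $T$ are $n$-sections, their union is an $r$-section. By Lemma 3.2,

$$C(X_{S\cup T})\subseteq C(X_S)\cap C(X_T).$$

The intersection thus contains the positive vector $p_{ST}$ defined by $p_{ST}^t=e^tX_{S\cup T}^{-1}$, which has polynomial size. Consequently there is one rational $\eta>0$ of polynomial size such that the matrices $\tilde X_S=X_S-\eta ee^t$ satisfy

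$$p_{ST}\in C(\tilde X_S)\cap C(\tilde X_T)\qquad\text{for all $n$-sections }S,T.$$

Each $\tilde X_S$ is then an irreducible $K$-matrix. Its inverse is positive and has polynomial size, and $C(\tilde X_S)\subseteq C(X_S)$. Lemma 4.2 applies with $\Lambda$ polynomial in $L$. It gives a set $\mathcal N$ of $L^{O(k)}$ vectors meeting $C(X_S)$ for every $n$-section $S$. By Lemma 2.1, *any $n$ admissible bases have a common interior vector in $\mathcal N$.*

We finish with a counting argument of the kind used for Occam's razor in learning theory [1]. Let $\mathcal G$ be any nonempty set of admissible bases, and let $\phi(p)$ be the fraction of its members to which $p$ is interior. Draw $n$ members independently and uniformly. Some $p\in\mathcal N$ is always interior to all of them, so

$$\sum_{p\in\mathcal N}\phi(p)^n\ge1.$$

Hence some $p$ has $\phi(p)\ge|\mathcal N|^{-1/n}$.

Start with all admissible bases, select such a $p$, delete the bases to which it is interior, and repeat. Initially there are at most $\prod_i(m_i+1)\le2^m$ bases. None remains after $\lceil m|\mathcal N|^{1/n}\rceil$ steps. Since $n\ge r/3$ and $r\le k$, this number is $L^{O(k/r)}$.

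If (1.1) is feasible, Theorem 3.1 gives an admissible basis with a feasible basic point. One selected vector is interior to it, and that vector solves VLCP$(q,M)$ by (2.2).

Finally, replace each selected vector by a solution of the system $p^tG^{-1}\ge e^t$, where $G$ runs over the bases deleted at its step. This system is feasible, and each of its inequalities has polynomial size. It therefore has a rational solution of polynomial size. □

The dependence on $k/r$ cannot be avoided.

THEOREM 4.2. *The vertical block $P$-matrix $M(k,r)\in\mathcal H_r$ of Example 3.1 satisfies*

$$\nu(M(k,r))\ge\frac12\exp\Big(\frac12\Big\lfloor\frac{k}{400r}\Big\rfloor\Big).$$

*Proof.* Put $d=4\lfloor k/(400r)\rfloor$. We may assume $d>0$. Draw indices $j_1,\dots,j_d$ uniformly from $\{1,\dots,k\}$, and give each index $i$ a uniform label $\ell(i)\in\{1,\dots,d\}$, all choices being independent. Let $J=\{j_1,\dots,j_d\}$. Define a random basis $G$ by taking the unit row for $i\in J$ and the row $e_i^t+e^t_{j_{\ell(i)}}/(r+1)$ for $i\notin J$.

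By Example 3.1, it suffices to show that a fixed $p$ is interior to $G$ with probability at most $2\exp(-d/8)$. Being interior means that $p_i>0$ for $i\notin J$ and

$$p_j>\frac1{r+1}\sum_{i\notin J,\ j_{\ell(i)}=j}p_i\qquad\text{for }j\in J. \tag{4.4}$$

We may thus assume $p>0$. Let $\mu$ be a median of its entries, and call $i$ *heavy* if $p_i\ge\mu$. At least $k/2$ indices are heavy, and at most $k/2$ satisfy $p_i>\mu$.

If more than $r$ heavy indices outside $J$ carry the label $s$, then (4.4) forces $p_{j_s}>\mu$. So if $p$ is interior to $G$, one of the following events occurs.

(i) At least $3d/4$ of the numbers $p_{j_s}$ exceed $\mu$.

(ii) Some set of $d/4$ labels is carried by at most $rd/4+d$ heavy indices in all.

By Hoeffding's inequality, (i) has probability at most $\exp(-d/8)$. For a fixed set of $d/4$ labels, the count in (ii) is binomial with mean at least $k/8$, whereas $rd/4+d\le k/80$. By Chernoff's bound, the count is below half its mean with probability at most $\exp(-k/64)$. Since $k\ge100d$, event (ii) has probability at most $2^d\exp(-k/64)\le\exp(-d/8)$. □

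*Remark* 4.1. Fix $\epsilon>0$ and let $M\in\mathcal H_r$ be rational, with $r\ge\max(2,\epsilon k)$. After a preprocessing of $M$ whose output has polynomial size, every VLCP$(q,M)$ with rational $q$ can be solved in polynomial time. The preprocessing in the proof of Theorem 4.1 examines exponentially many sections and bases. We do not know whether it can be done in time comparable to the length of the list.

**5. Complexity for one and two rows per block.** The hypothesis $r\ge2$ in Theorems 3.1 and 4.1 is essential. The following proof adapts the knapsack reduction of Chung [3].

THEOREM 5.1. *Deciding whether VLCP$(q,M)$ has a solution is NP-complete for rational data with $M\in\mathcal H_1$, even if one block has two rows and all others have one.*

*Proof.* Membership in NP follows by guessing a row with zero slack in each family $A^i$. Let $b$ and $b_1,\dots,b_{k-1}$ be positive integers. For $i<k$, let block $i$ express the inequality $1-z_i\ge0$. Let block $k$ express

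$$\sum_{i<k}b_iz_i+z_k-b\ge0,\qquad -\sum_{i<k}b_iz_i-2z_k+b\ge0.$$

Together with $z_k\ge0$, these are equivalent to $z_k=0$ and $\sum_{i<k}b_iz_i=b$. Complementarity says that $z_i\in\{0,1\}$ for $i<k$. We have therefore encoded the subset sum problem.

The representative submatrix using the second row of block $k$ is a $Z$-matrix, with multiplier $I$. The other one has the multiplier $I-e_k(b_1,\dots,b_{k-1},0)$, which transforms it into a diagonal matrix. Thus $M\in\mathcal H_1$. □

Some instances in this proof are feasible and have no solution, so $\nu$ can be infinite on $\mathcal H_1$. Our last result compares $\mathcal H_1$ and $\mathcal H_2$ on a class where the solution exists and is unique.

DEFINITION 5.1. *A matrix $M$ is* nonnegative bipartite *if its block indices can be split into two sides so that each row of $M^i$ is $e_i^t+\delta_a$, where $\delta_a\ge0$ is supported on the side not containing $i$.*

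LEMMA 5.1. *Let $M$ be nonnegative bipartite, and let $U_{i\cdot}$ be the componentwise maximum of the $\delta_a$ in block $i$. Then $M\in\mathcal H$ if and only if $I-U\in K$.*

*Proof.* Sufficiency is Lemma 2.2(a). Conversely, let $X$ be a multiplier and take $p\in C(X)$, so that $p>0$. Fix $j$. Form a basis $G$ from unit rows on the side containing $j$, and from rows with largest $j$th entry on the other side. Up to a reordering of indices, $G$ is triangular with unit diagonal. Lemma 2.1 gives

$$0<p^tG^{-1}e_j=p_j-\sum_ip_iU_{ij}.$$

Thus $p^t(I-U)>0$. □

Part (a) below is a variant of the reduction of Gärtner and Rüst [8].

THEOREM 5.2. (a) *Computing the values of a discounted turn-based stochastic game, with all data in binary, reduces in polynomial time to a VLCP with a nonnegative bipartite $P$-matrix in $\mathcal H_1$.*

(b) *For rational data with nonnegative bipartite $M\in\mathcal H_2$, VLCP$(q,M)$ has a unique solution, which can be computed in polynomial time. No multipliers or preprocessing need be supplied.*

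*Proof.* (a) The values are the unique solution of the equations [15]

$$v_i=\operatorname*{opt}_a\,(c_a+\gamma\pi_av).$$

Here $a$ ranges over the actions at state $i$, $\pi_a$ is a probability row vector, $0<\gamma<1$, and opt is max or min according to the owner of $i$.

Put $\beta=(1+\gamma)/2$. For each state $j$, add a state $j'$ belonging to the other player, with the equation $v_{j'}=\beta v_j$. Substitute $v_{j'}/\beta$ for $v_j$ on the right sides of the equations of all states having the same owner as $j$. The equations become $v_i=\operatorname{opt}_a(c_a+\delta_av)$, where $\delta_a\ge0$ is supported on the opponent's states and $|\delta_a|<1$.

Choose $\Gamma>\max_a|c_a|/(1-\gamma)$. Put $z_i=\Gamma+v_i$ at the maximizer's states and $z_i=\Gamma-v_i$ at the minimizer's states. Then $z>0$ and

$$\min_a\big(z_i+\delta_az-\Gamma(1+|\delta_a|)\mp c_a\big)=0,$$

with the upper sign for the maximizer. Thus $z$ solves a VLCP with a nonnegative bipartite matrix. By Lemma 2.2, this matrix is a $P$-matrix in $\mathcal H_1$ and $z$ is the only solution.

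(b) Form an auxiliary matrix whose $i$th block has the rows $e_i^t-(\delta_a\vee\delta_b)$, for all rows $a,b$ of $M^i$, including $a=b$. By Lemma 5.1, its representative submatrices are $K$-matrices. It therefore maps some $y>0$ to a positive vector, and linear programming finds such a $y$. Replace $z_j$ by $y_jz_j$ and divide block $i$ by $y_i$. We may now assume that

$$|\delta_a\vee\delta_b|<1\qquad\text{for all }a,b\text{ in the same block}. \tag{5.1}$$

Lemma 2.2(b) gives existence and uniqueness.

For each block $i$, with sums taken over its rows, define

$$\kappa_i=\Big(\sum_b\frac1{1-|\delta_b|}\Big)^{-1},\qquad \omega_b=\frac{\kappa_i}{1-|\delta_b|},\qquad u_i=\sum_b\omega_b\delta_b.$$

The weights $\omega_b$ sum to 1, and $1-|u_i|=m_i\kappa_i>0$. By convexity and (5.1),

$$|\delta_a\vee u_i|\le\sum_b\omega_b|\delta_a\vee\delta_b|\le1-\omega_a(1-|\delta_a|)=1-\kappa_i.$$

It follows that

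$$|\delta_a-(\delta_a\wedge u_i)|=|\delta_a\vee u_i|-|u_i|\le\Big(1-\frac1m\Big)(1-|u_i|). \tag{5.2}$$

Let $\tilde M$ have the rows $e_i^t+(\delta_a\wedge u_i)$, and let $U$ have the rows $u_i$. By Lemma 2.2(a), $I-U$ is a multiplier of $\tilde M$. The unique solution $T(z)$ of VLCP$(q+(M-\tilde M)z,\tilde M)$ can therefore be computed by one linear program, with cost $p^t=e^t(I-U)^{-1}$.

Given $z,z'$, let $\Delta=\|T(z)-T(z')\|_\infty$ be attained in coordinate $i$. Formula (2.3) for $\tilde M$, together with (5.2), gives

$$\Delta\le|u_i|\,\Delta+\Big(1-\frac1m\Big)(1-|u_i|)\,\|z-z'\|_\infty.$$

Hence $T$ is a contraction with factor $1-1/m$. Its fixed point is the solution of VLCP$(q,M)$, which is a basic point and so has polynomial size.

Iterate $T$ from zero, rounding each iterate to polynomially many binary places. A rounding error of $\varepsilon$ per step contributes at most $m\varepsilon$ in total. After polynomially many steps the approximation is close enough to recover the solution exactly by continued fractions [14]. □

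*Remark* 5.1. The class in Theorem 5.2(b) is not contained in the vertical block hidden $Z$ class. Take three indices on each side, and give block $i$ the rows $e_i^t+e_j^t/3$ for $j$ on the other side. By Lemma 5.1, this $P$-matrix lies in $\mathcal H_2\setminus\mathcal H$. By Remark 2.1, it is not vertical block hidden $Z$.

*Remark* 5.2. We do not know whether VLCP is solvable in polynomial time on all of $\mathcal H_2$. Nor do we know whether the results of sections 3 and 4 persist when the sections are hidden $Z$ with respect to matrices $X$ outside $K$. For $P$-matrices the latter case does not arise.
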